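\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Online Signal Recovery via Adaptive Heavy Ball Kaczmarz: Exponential Acceleration and a Parity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recovering a signal from a stream of noiseless linear measurements using the Kaczmarz method with $\ell$ heavy ball momentum terms, whose coefficients are chosen at each iteration to minimize the error. This rule has no parameters to tune, but its existing guarantees do not show that it improves the order of the Kaczmarz rate. We determine its almost sure rate, up to logarithmic factors, for coherent Gaussian measurements lying at distance of order $\eps$ from a subspace of dimension $r>\ell$. For $r\ge2$, the plain method needs about $\eps^{-2}$ measurements per digit of accuracy. With adaptive momentum this number is polylogarithmic in $1/\eps$ if $r$ is even and $r\le2\ell$, about $\eps^{-1}$ if $r$ is odd and $r\le 2\ell+1$, and about $\eps^{-2}$ otherwise. Thus momentum can accelerate exponentially with one measurement per iteration, each momentum term can compensate for two coherent directions, and the outcome depends on the parity of $r$. The analysis rests on an exact formula, valid for every Gaussian source, for the stationary law of the search directions.
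\end{abstract}

\section{Introduction}

\subsection{The Kaczmarz Method}

In online signal recovery, an unknown $x^\ast\in\R^n$ is observed through pairs $(\varphi_t,y_t)$ with $y_t=\ip{\varphi_t}{x^\ast}$. The vectors $\varphi_t$ are independent draws from a source distribution, and each pair is seen once. The Kaczmarz method \cite{kaczmarz,sv} projects its estimate onto the hyperplane given by the newest pair:
\[
x_t=x_{t-1}-\frac{\ip{\varphi_t}{x_{t-1}}-y_t}{\norm{\varphi_t}^2}\varphi_t .
\]
Its almost sure convergence in this setting was studied in \cite{chenpowell}. The rate is governed by the smallest singular value of $W=\E[\varphi\varphi^\top/\norm{\varphi}^2]$, which is small when the measurements are coherent, that is, concentrated near a subspace of low dimension. Known remedies project onto several hyperplanes at once \cite{needellward}, restrict the iterates to the solutions of a stored subsystem \cite{lok}, or interleave large and small steps matched to the scales in the spectrum \cite{bsls}.

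\subsection{Heavy Ball Momentum}

Another remedy is to add Polyak's momentum term $\beta(x_{t-1}-x_{t-2})$ \cite{polyak,loizou}. Jarman, Yaniv and Needell \cite{jyn} proved that the resulting online method converges linearly for small $\beta$, and observed acceleration on coherent data. They suggested that it may be best to adapt $\beta$ to the current iterate and the incoming measurement. For constant parameters, acceleration has been proved with minibatches \cite{bcw,garg}, while \cite{kidambi,morwani} establish obstructions at small batch sizes.

There is a canonical adaptive rule. Since the measurements are noiseless, the step size and momentum that minimize $\norm{x_t-x^\ast}$ can be computed without knowing $x^\ast$. This rule was proposed in \cite{zeng,lorenz}, and versions with several momentum terms appear in \cite{rieger,sun}. To our knowledge, its existing analyses improve the Kaczmarz guarantee only by a factor that depends on the current search directions and is known to be at least one. They leave open how much acceleration the rule provides.

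In this work, we answer this question for spiked Gaussian sources. We compute the stationary law of the search directions exactly, and use it to prove upper and lower bounds on the rate that agree up to logarithmic factors. The acceleration turns out to be exponential, quadratic or absent, according to the number of coherent directions and its parity.

\section{Method \& Measurement Model}

Fix $\ell\ge0$. The method chooses $x_t$ to be the point closest to $x^\ast$ in
\[
x_{t-1}+\operatorname{span}\{\varphi_t,\,x_{t-1}-x_{t-2},\dots,x_{t-\ell}-x_{t-\ell-1}\},
\]
where steps not yet taken are omitted. By induction, $x_{t-1}-x^\ast$ is orthogonal to the last $\ell$ steps. The new step is therefore parallel to the component of $\varphi_t$ orthogonal to those steps, which gives Algorithm~\ref{alg}. We refer to it as AHBK($\ell$). It costs $O((\ell+1)n)$ operations per measurement. The case $\ell=0$ is the Kaczmarz method, and $\ell=1$ is heavy ball Kaczmarz with adaptive step size and momentum.

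\begin{algorithm}
\caption{Adaptive Heavy Ball Kaczmarz \cite{zeng,lorenz,sun}}\label{alg}
\begin{algorithmic}[1]
\Procedure{AHBK($\ell$)}{$x_0$, $\{(\varphi_t,y_t)\}_{t\ge1}$}
\State Let $F_0$ be the matrix with no columns
\For{$t=1,2,\dots$}
\State $a_t=F_{t-1}^\top\varphi_t$, \ $b_t=\norm{\varphi_t-F_{t-1}a_t}$
\State $d_t=(\varphi_t-F_{t-1}a_t)/b_t$
\State $x_t=x_{t-1}-b_t^{-1}(\ip{\varphi_t}{x_{t-1}}-y_t)\,d_t$
\State Let $F_t$ hold the last $\min(t,\ell)$ of $d_1,\dots,d_t$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

A matrix with $p$ orthonormal columns will be called a $p$-frame. Any $\ell+1$ consecutive directions form a frame, and $(F_t)_{t\ge\ell}$ is a Markov chain on $\ell$-frames that does not depend on $x^\ast$. The error is $x_t-x^\ast=\Pi_t(x_0-x^\ast)$, where
\[
\Pi_t=(I-d_td_t^\top)\cdots(I-d_1d_1^\top).
\]

To model coherence, we write $\R^n=\R^r\oplus\R^m$ and take
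\begin{equation}\label{eq:model}
\varphi_t=(g_t,\eps w_t),\quad g_t\sim N(0,\Sigma_0),\quad w_t\sim N(0,I_m),
\end{equation}
all independent, where $\Sigma_0$ is any positive definite matrix. We call $\R^r$ the strong space and $\R^m$ the weak space. The method knows neither these spaces nor $\eps$. It is unaffected by rescaling a measurement, so our results also hold for elliptical sources of the same shape.

\section{Theoretical Results}

Let $\Lambda=\log(1/\eps)$. Throughout, $c$ and $C$ denote positive constants depending only on $n$ and $\Sigma_0$, whose values may change, and $\asymp$ denotes equality up to such constants. We always take $\eps$ sufficiently small in terms of $n$ and $\Sigma_0$.

\begin{theorem}[Convergence Rate of AHBK]\label{thm:main}
Consider the source \eqref{eq:model} with $m\ge2\ell+2$. There is a deterministic $\gamma$ such that, almost surely, for almost every $x^\ast$,
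\[
\lim_{t\to\infty}\frac{\log\norm{x_t-x^\ast}}{t}=\lim_{t\to\infty}\frac{\log\norm{\Pi_t}}{t}=-\gamma .
\]
If $r>\ell$ or $r=1$, then the following hold.
\begin{enumerate}
\item If $r$ is even and $r\le2\ell$, then $\Lambda^{-C}\le\gamma\le C\Lambda^{-1}$.
\item If $r$ is odd and $r\le2\ell+1$, then $\eps\Lambda^{-C}\le\gamma\le C\eps\Lambda^{2}$.
\item If $r\ge2\ell+2$, then $c\eps^2\le\gamma\le C\eps^2\Lambda$. The factor $\Lambda$ may be dropped if $r\ge2\ell+3$.
\end{enumerate}
The upper bounds also hold when $2\le r\le\ell$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Measurements per digit of accuracy, up to powers of $\Lambda$. Dashes mark the range $2\le r\le\ell$.}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccc}
$r$&1&2&3&4&5&6&7&8\\\hline
$\ell=0$&$\eps^{-1}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$\\
$\ell=1$&$\eps^{-1}$&$1$&$\eps^{-1}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$\\
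$\ell=2$&$\eps^{-1}$&--&$\eps^{-1}$&$1$&$\eps^{-1}$&$\eps^{-2}$&$\eps^{-2}$&$\eps^{-2}$\\
$\ell=3$&$\eps^{-1}$&--&--&$1$&$\eps^{-1}$&$1$&$\eps^{-1}$&$\eps^{-2}$
\end{tabular}
\end{table}

Table~\ref{tab} lists the first cases. For a single momentum term, the theorem covers every $r$. We note three consequences.

First, adaptive momentum can go far beyond the usual square-root acceleration. With constant step size and momentum, the mean error follows the deterministic heavy ball recursion for $W$, whose best rate is of order $(\sigma_{\min}(W)/\sigma_{\max}(W))^{1/2}$ \cite{polyak,loizou}. For $r\ge2$ this is at most $C\eps\sqrt\Lambda$, whereas case 1 gives $\Lambda^{-C}$.

Second, a momentum vector can be worth more than an eigenvector. Suppose that the Kaczmarz method is given $\ell$ leading eigenvectors of the covariance, together with the components of $x^\ast$ along them, and removes them from every measurement. If $r=2\ell$, then $\ell$ strong directions remain and its rate is at most $C\eps\Lambda^2$. With the same number of stored vectors and no side information, AHBK($\ell$) has rate at least $\Lambda^{-C}$.

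Third, odd $r$ is an obstruction for every $\ell$ allowed by the theorem. For example, AHBK($2$) is exponentially faster with four strong directions than with three.

The main tool is an exact formula that holds for every Gaussian source. For a frame $F$, let $\Delta(F)=\det(F^\top\Sigma^{-1}F)$.

\begin{theorem}[Stationary Law of the Directions]\label{thm:law}
Let $\varphi_t\sim N(0,\Sigma)$ with $\Sigma\succ0$, and let $n\ge\ell+2$. The chain $(F_t)$ has an ergodic stationary law $\pi$ whose density with respect to the uniform law is proportional to
\[
\Delta(F)^{-(n-\ell-1)/2}.
\]
In stationarity, the $(\ell+1)$-frame $[F_{t-1},d_t]$ has density proportional to $\Delta^{-(n-\ell)/2}$. In particular, it is uniformly distributed given its span.
\end{theorem}

We briefly explain the mechanism. Let $h_t$ and $H_t$ be the weak parts (the last $m$ rows) of $d_t$ and $F_t$. Then
\begin{equation}\label{eq:h}
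h_t=(\eps w_t-H_{t-1}a_t)/b_t .
\end{equation}
This is a random linear recurrence, related to those for inverses of random triangular matrices \cite{vt}. If $\Sigma_0=I$ and $H_{t-1}$ is small, then $\norm{a_t}^2$ and $b_t^2$ have means close to $\ell$ and $r-\ell$. This suggests that the recurrence begins to amplify weak components when $r=2\ell$. To reduce the error, however, it must keep amplifying \emph{new} weak directions. For odd $r$, we will see that each singular value of $H_t$ stays near either $1$ or $\eps$, so the amplified directions are rarely replaced. For even $r\le2\ell$, one singular value is spread evenly over all scales between $\eps$ and $1$. It collects a new direction when it is small and amplifies that direction as it grows.

\section{Proof of Main Result}

We first prove Theorem~\ref{thm:law} and record two lemmas. We then prove the upper bounds on $\gamma$, a recurrence estimate, and finally the lower bounds.

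\subsection{The Stationary Law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\nu=n-\ell$ and complete $F$ to an orthogonal matrix $[F,F_\perp]$. Given $F_{t-1}=F$, we have $d_t=F_\perp u$, where $u$ is the direction of a centered Gaussian vector with covariance $S=F_\perp^\top\Sigma F_\perp$. The density of $u$ with respect to the uniform law is $(\det S)^{-1/2}(u^\top S^{-1}u)^{-\nu/2}$ \cite{tyler}. Block inversion gives
\[
\det S=\det\Sigma\cdot\Delta(F),\qquad u^\top S^{-1}u=\frac{\Delta([F,d_t])}{\Delta(F)} .
\]
The transition density is therefore
\[
(\det\Sigma)^{-1/2}\,\Delta(F)^{(\nu-1)/2}\,\Delta([F,d_t])^{-\nu/2}.
\]
If $F\sim\pi$, then $[F,d_t]$ has density proportional to $\Delta^{-\nu/2}$, which depends only on its span. Its last $\ell$ columns thus have the same law as its first $\ell$, and $\pi$ is stationary.

For ergodicity, view the indicator of an invariant set as a function of the first $\ell$ columns of a matrix in $O(n)$. It is invariant under orthogonal maps of the last $n-\ell$ columns. As the densities above are positive, it is also invariant, almost everywhere, under the cyclic shift of the first $\ell+1$ columns. Since $n\ge\ell+2$, these operations generate the orthogonal group of each coordinate plane $(i,n)$, and hence $O(n)$. The indicator is therefore constant almost everywhere.
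\end{proof}

From now on the source is \eqref{eq:model}. In Algorithm~\ref{alg}, the law of $F_\ell$ is absolutely continuous with respect to $\pi$. We may therefore assume that $F_\ell\sim\pi$, so that $(d_t)$ is stationary and ergodic. By the Furstenberg--Kesten theorem \cite{fk}, $t^{-1}\log\norm{\Pi_t}$ converges almost surely to
\begin{equation}\label{eq:gamma}
-\gamma=\lim_{t\to\infty}t^{-1}\E\log\norm{\Pi_t}.
\end{equation}
If $e$ is an independent uniform unit vector, then $\PP(\norm{\Pi_te}<\delta\norm{\Pi_t})\le C\delta$. The Borel--Cantelli lemma with $\delta=t^{-2}$ gives the first assertion of Theorem~\ref{thm:main}. We also obtain
\begin{equation}\label{eq:generic}
\E\log\norm{\Pi_te}\ge\E\log\norm{\Pi_t}-C .
\end{equation}

Let $\Sigma^\circ=I_r\oplus\eps^2I_m$. Since $c\Sigma^\circ\preceq\Sigma\preceq C\Sigma^\circ$, both densities in Theorem~\ref{thm:law} change by bounded factors when $\Sigma$ is replaced by $\Sigma^\circ$.

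\subsection{Singular Values and Symmetry}

Let $J=\lfloor\log_2(1/\eps)\rfloor$. Partition $[0,1]$ into $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<J$ and $I_J=[0,2^{-J}]$. A $p$-frame lies in the \emph{cell} $\jj=(j_1\le\dots\le j_p)$ if the singular values $s_1\ge\dots\ge s_p$ of its weak part satisfy $s_i\in I_{j_i}$. Necessarily $s_i=1$ for $i\le p-r$, and we consider only cells consistent with this. Define
\[
\theta_i=2(\ell+1-i)-r,
\]
and let $\mu_i$ be the probability distribution on $\{0,\dots,J\}$ with $\mu_i(j)\propto2^{-\theta_ij}$.

\begin{lemma}\label{lem:cells}
For $p\in\{\ell,\ell+1\}$, the probability that $p$ consecutive directions lie in the cell $\jj$ is $\asymp\prod_{i=1}^p\mu_i(j_i)$.
\end{lemma}

\begin{proof}
The $s_i$ with $i>p-r$ are the sines of the principal angles between the frame and $\R^r$. For a uniform frame, their density is proportional to
\[
\prod_i s_i^{m-p}(1-s_i^2)^{(|r-p|-1)/2}\prod_{i<k}(s_i^2-s_k^2);
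\]
see \cite{james}. Theorem~\ref{thm:law} multiplies this by $\Delta^{-(n-2\ell-1+p)/2}$, where $\Delta\asymp\prod_i\max(1,s_i/\eps)^2$. Using $s_i^2-s_k^2\le s_i^2$ and integrating over the cell gives at most $C\prod_i2^{-\theta_ij_i}$, up to a factor common to all cells, because
\[
(m-p+1)+2(p-i)-(n-2\ell-1+p)=\theta_i .
\]
For the matching lower bound, restrict the numbers $2^{j_i}s_i$ to fixed disjoint closed subintervals of $(1/2,1)$, arranged in decreasing order.

It remains to compare normalizations. At most one $\theta_i$ is zero. With probability at least $c$ under $\prod_i\mu_i$, we have $j_i=0$ whenever $\theta_i>0$ and $j_i=J$ whenever $\theta_i<0$. Every such $\jj$ is a cell, so the normalizations agree up to constants.
\end{proof}

The number of positive $\theta_i$ is
\[
q=\max(0,\ell-\lfloor r/2\rfloor).
\]
In cases 1, 2 and 3 of Theorem~\ref{thm:main}, we have $\theta_{q+1}=0$, $\theta_{q+1}=-1$ and $\theta_{q+1}\le-2$, respectively.

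We use two orthogonal projections of $\R^n$. Let $P_t$ project onto the weak vectors orthogonal to all columns of $H_t$. Let $Q_t$ project onto the weak vectors orthogonal to the $q$ leading left singular vectors of $H_t$. Almost surely $P_t$ has rank $m-\ell$, and its range lies in that of $Q_t$. We write $\cF_t$ for the history up to time $t$.

\begin{lemma}\label{lem:rot}
Let $\tau\ge\ell$ be a bounded stopping time. Let $O$ be a uniform orthogonal map of the range of $P_\tau$, extended by the identity and drawn independently of the future. Given $\cF_\tau$, the sequences $(Od_t)_{t>\tau}$ and $(d_t)_{t>\tau}$ have the same law. Moreover, if $\ell\le s\le s'<t$ and $v$ is an $\cF_s$-measurable unit vector, then
\begin{equation}\label{eq:rot}
\E\big[\norm{P_sv}^2\norm{P_{s'}d_t}^2\big]\le m^2\,\E\ip{v}{d_t}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $O$ fixes $F_\tau$ and preserves the source distribution, which proves the first claim. Averaging over $O$ with $\tau=s$ gives
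\[
\E[\ip{v}{d_t}^2\mid\cF_s]\ge m^{-1}\norm{P_sv}^2\,\E[\norm{P_sd_t}^2\mid\cF_s].
\]
Since $m>2\ell$, the ranges of $P_s$ and $P_{s'}$ share a unit vector $v'$. We have $\norm{P_sd_t}^2\ge\ip{v'}{d_t}^2$. Applying the last display to $v'$ at time $s'$ proves \eqref{eq:rot}.
\end{proof}

\subsection{Upper Bounds on the Rate}

Here $r\ge1$ is arbitrary. Define
\[
V_t=\begin{cases}\norm{h_t}^2,&q=0,\\ \norm{Q_t-Q_{t-1}}+\norm{Q_td_t},&q\ge1.\end{cases}
\]

\begin{lemma}\label{lem:upper}
We have $\gamma\le C\,\E V_t$.
\end{lemma}

\begin{proof}
Fix $T>\ell$ and put $\tau_0=\ell$. Let $\tau_{i+1}$ be the first $t\le T$ with $\sum_{\tau_i<s\le t}V_s\ge1/4$, or $T$ if there is none. The number of $i$ with $\tau_i<T$ is at most $1+4\sum_{\ell<s\le T}V_s$.

Consider one such interval, with endpoints $\tau=\tau_i$ and $\tau'=\tau_{i+1}$. Let $\Pi$ be the product of the projections at times $\tau+1,\dots,\tau'$. We claim that
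\begin{equation}\label{eq:half}
\norm{P_{\tau'}\Pi P_\tau}\ge1/2 .
\end{equation}
Start from a unit vector $v_\tau$ in the range of $P_\tau$, and let $v_t=v_{t-1}-\xi_td_t$ with $\xi_t=\ip{v_{t-1}}{d_t}$. Then $\sum\xi_t^2\le1$. If $q=0$, the weak part of $v_t$ moves by at most $\sum|\xi_t|\norm{h_t}\le1/2$ up to time $\tau'-1$. If $q\ge1$, then $\norm{Q_tv_t-Q_{t-1}v_{t-1}}\le V_t$. In both cases, the weak part of $v_{\tau'-1}$ has norm at least $1/2$.

Since $m-\ell>\ell+1$, we can choose $v_\tau$ so that this weak part is orthogonal to the columns of $H_{\tau'}$ and also $v_{\tau'-1}\perp d_{\tau'}$. Then $P_{\tau'}v_{\tau'}$ equals this weak part, which proves \eqref{eq:half}.

Now let $e$ be an $\cF_\ell$-measurable unit vector in the range of $P_\ell$. Put $e_t=\Pi_te$ and $Y_i=\norm{P_{\tau_i}e_{\tau_i}}$, so that $Y_0=1$. Apply the rotation of Lemma~\ref{lem:rot} at time $\tau$. It leaves every $V_t$ unchanged, and it replaces $Y_{i+1}$ by $\norm{P_{\tau'}\Pi O^\top e_\tau}$.

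Take the inner product of this last vector with a leading left singular vector of $P_{\tau'}\Pi P_\tau$. As a function of $O$, the result is distributed as $\alpha+\alpha'\omega$. Here $\alpha'\ge Y_i/2$ by \eqref{eq:half}, and $\omega$ is a coordinate of a uniform unit vector in dimension $m-\ell\ge2$. For every real $z$ we have $\E\log|z+\omega|\ge-C$. Hence, on the event $\tau_i<T$,
\[
\E[\log Y_{i+1}\mid\cF_{\tau_i}]\ge\log Y_i-C .
\]
Summing over $i$ gives $\E\log\norm{\Pi_T}\ge-C(1+4T\,\E V_t)$. The lemma follows from \eqref{eq:gamma}.
\end{proof}

Suppose that $q=0$. Lemma~\ref{lem:cells} with $p=\ell+1$ gives $\E V_t\le C\sum_j\mu_1(j)4^{-j}$. This sum has order $\Lambda^{-1}$, $\eps$, $\eps^2\Lambda$ or $\eps^2$ according as $\theta_1=2\ell-r$ equals $0$, $-1$, $-2$ or is smaller. These are the required bounds.

Suppose that $q\ge1$. Let $H^+=[H_{t-1},h_t]$ have singular values $s_i$, and define $Q^+$ from its $q$ leading left singular vectors as above. The matrix $H_t$ is obtained by deleting a column of $H^+$. Let $\zeta$ be the distance from the corresponding coordinate vector to the span of the $q$ leading right singular vectors of $H^+$. Then the $q$th singular value of $H_t$ is at least $\zeta s_q$.

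Every unit vector in the $q$-dimensional leading left singular space of $H_t$ therefore equals $H_tz$ with $\norm{z}\le1/(\zeta s_q)$. Since $\norm{Q^+H_t}\le s_{q+1}$, we obtain
\[
\norm{Q_t-Q^+}\le\min\Big(1,\frac{s_{q+1}}{\zeta s_q}\Big).
\]
The same argument applies to $Q_{t-1}$. In addition, $\norm{Q_td_t}\le s_{q+1}$.

By Theorem~\ref{thm:law}, $\zeta$ is independent of the singular values and is distributed as the norm of $\ell+1-q$ coordinates of a uniform unit vector in $\R^{\ell+1}$. If $r\ge2$, then $\ell+1-q\ge2$ and $\E\zeta^{-1}\le C$. In the cell $\jj$ we have $s_{q+1}/s_q\le2^{1+j_q-j_{q+1}}$, so Lemma~\ref{lem:cells} yields
\[
\E V_t\le C\Big(\sum_j\mu_q(j)2^j\Big)\Big(\sum_j\mu_{q+1}(j)2^{-j}\Big).
\]
For even $r$, we have $(\theta_q,\theta_{q+1})=(2,0)$ and the bound is $C\Lambda^{-1}$. For odd $r$, we have $(\theta_q,\theta_{q+1})=(1,-1)$ and the bound is $C\eps\Lambda^2$.

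If $r=1$, then $s_q=1$ and $\E\min(1,2^{-j}/\zeta)\le C\Lambda2^{-j}$ for $j\le J$. This again gives $C\eps\Lambda^2$. All the upper bounds are proved.

\subsection{A Recurrence Estimate}

In this subsection we assume that $2\le r\le2\ell+1$ and $r>\ell$. In particular, $q+1\le\ell$.

Applying \eqref{eq:h} $\ell$ times gives
\[
H_{t+\ell}=H_tL+H_{t+\ell}U+\eps E_0,
\]
where $L$ is lower triangular and $U$ is strictly upper triangular. The $i$th column of $L+U$ is a fixed permutation of $-a_{t+i}/b_{t+i}$, and that of $E_0$ is $w_{t+i}/b_{t+i}$. Thus
\begin{equation}\label{eq:block}
\begin{gathered}
H_{t+\ell}=H_tM+\eps E,\\
M=L(I-U)^{-1},\qquad E=E_0(I-U)^{-1}.
\end{gathered}
\end{equation}

For a constant $j_0$ chosen below, let $\cS$ be the cell of $\ell$-frames whose first $q$ indices equal $j_0$ and whose other indices equal $J$. We show that the chain visits $\cS$ often. The proof compares Dirichlet forms along paths, in the manner of \cite{dsc}.

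\begin{lemma}\label{lem:rec}
There is a constant $j_0$ such that $(F_t)$ avoids $\cS$ at $N+1$ given consecutive times with probability at most $\exp(-cN/\Lambda^{\ell+2})$.
\end{lemma}

\begin{proof}
Put $\cE(f)=\E(f(F_{t+1})-f(F_t))^2$. We will show that every bounded $f$ vanishing on $\cS$ satisfies
\begin{equation}\label{eq:fk}
\int f^2\,d\pi\le C\Lambda^{\ell+2}\cE(f).
\end{equation}

\emph{Step 1: Symmetrization.} Both sides change by bounded factors when $\Sigma$ is replaced by $\Sigma^\circ$, so in proving \eqref{eq:fk} we may take $\Sigma_0=I$. The chain is then invariant under $O(r)\times O(m)$. Replace $f$ by its root mean square over each orbit of this group. This preserves $\int f^2d\pi$ and the vanishing on $\cS$. By the triangle inequality in $L^2$, it does not increase $\cE(f)$. We may therefore assume that $f$ depends only on $H^\top H$, and we write $f(H)$.

\emph{Step 2: Local moves.} Let the current frame have strong part $G$ and weak part $H$, with $\norm{H}\le c_0$ for a small constant $c_0$. Then $z=G^\top g$ has law $N(0,I-H^\top H)$, and
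\begin{align*}
a&=z+\eps H^\top w,\\
b^2&=\chi+z^\top(I-H^\top H)^{-1}z+\eps^2\norm{w}^2-\norm{a}^2,
\end{align*}
where $\chi\sim\chi^2_{r-\ell}$ is independent of $(z,w)$. If $\norm{a}\le4$ and $\norm{w}\le2$, then $|b^2-\chi|\le1/2$. So $(a,w,b)$ has density at least $c$ on the set where these bounds hold and $1\le b\le2$. Consequently $(-a/b,w/b)$ has density at least $c$ on the product of the balls of radii $2$ and $1$.

The map $(L,U,E_0)\mapsto(M,E)$ in \eqref{eq:block} is a local diffeomorphism at $(I,0,0)$. Hence, if $\norm{H_t}$ is small enough, the conditional law of $(M,E)$ dominates $c$ times Lebesgue measure on a fixed Frobenius ball $B$ about $(I,0)$.

The maps $H\mapsto HM+\eps E$ with $\det M>0$ form a connected Lie group. Its product $(M,E)(M',E')=(MM',EM'+E')$ does not depend on $\eps$. Given a compact subset $K$ of this group, some convolution power of the uniform law on $B$ has density bounded below on $K$. Thus, for some constant $N_0$, the law of the map taking $H_t$ to $H_{t+N_0}$ dominates $c$ times Lebesgue measure on $K$. This holds whenever $\norm{H_t}\le2^{-j_0}$, where $j_0$ is chosen after $K$ so that the intermediate weak parts along these moves have norm at most $c_0$.

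\emph{Step 3: Neighboring cells.} Call a cell \emph{small} if $j_1\ge j_0$. Let $D_\jj$ be the $m\times\ell$ diagonal matrix with entries $2^{-j_i}$. Let $f_\jj$ be the mean of $f(D_\jj M+\eps E)$ over $(M,E)\in B$.

Suppose that $H$ lies in a small cell $\jj'$ with $\norm{\jj-\jj'}_\infty\le1$. We can find $(M_1,E_1)$ in a fixed compact set $K_1$ of the group, and $O\in O(m)$, such that $HM_1+\eps E_1=OD_\jj$. To do so, take a singular value decomposition of $H$ whose right factor has determinant one. Rescale the singular values outside $I_J$ by factors in $[1/2,4]$, and shift those in $I_J$ by at most $4\eps$.

Apply Step 2 with $K=K_1B$. Since $B$ is invariant under $E\mapsto OE$, Jensen's inequality gives
\[
(f(H)-f_\jj)^2\le C\,\E[(f(H_{t+N_0})-f(H))^2\mid H_t=H].
\]
By stationarity, the right side has mean at most $CN_0^2\cE(f)$. Writing $\pi_{\jj'}$ for the mass of the cell $\jj'$, we obtain
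\begin{equation}\label{eq:local}
\begin{gathered}
\int_{\text{cell }\jj'}(f-f_\jj)^2\,d\pi\le C\cE(f),\\
\pi_{\jj'}(f_\jj-f_{\jj'})^2\le C\cE(f).
\end{gathered}
\end{equation}
The second inequality follows from the first, applied to both $\jj$ and $\jj'$.

\emph{Step 4: Paths.} Start from a small cell $\jj$. At each step, move the first $q$ indices one unit toward $j_0$ and the others one unit toward $J$. This reaches $\cS$ in at most $J$ steps, through small cells, and never decreases $\prod_i\mu_i(j_i)$. By Lemma~\ref{lem:cells}, every cell on the path has mass at least $c\pi_\jj$.

Since $f=0$ on $\cS$, \eqref{eq:local} gives $\pi_\jj f_\jj^2\le CJ^2\cE(f)$. There are at most $(J+1)^\ell$ cells, so
\begin{equation}\label{eq:core}
\int_{\norm{H}\le2^{-j_0}}f^2\,d\pi\le C\Lambda^{\ell+2}\cE(f).
\end{equation}

\emph{Step 5: The remaining frames.} Fix a small constant $c_1$. From any frame, with probability at least $c$, we have $\norm{G^\top g}\le c_1$, $\norm{g}\ge1$ and $\norm{w}\le1$; here we use $r>\ell$. On this event $b\ge1/2$, and the new weak column has norm at most $2(c_1+2\eps)$. Repeating $\ell$ times, the event $A=\{\norm{H_{t+\ell}}\le2^{-j_0}\}$ has conditional probability at least $c$ given $F_t$. Hence
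\[
c\int f^2d\pi\le\E[f(H_t)^2;A]\le2\ell^2\cE(f)+2\E[f(H_{t+\ell})^2;A].
\]
Together with \eqref{eq:core}, this proves \eqref{eq:fk}.

\emph{Step 6: Survival.} Return to general $\Sigma_0$. Let $\mathcal{K}$ be the transition operator killed on $\cS$, acting on the functions in $L^2(\pi)$ that vanish on $\cS$. It is a contraction. By \eqref{eq:fk} and density, $\ip{f}{\mathcal{K}f}\le(1-\lambda)\norm{f}^2$ with $\lambda=c\Lambda^{-\ell-2}$. Therefore $\norm{(I+\mathcal{K})/2}^2\le1-\lambda/2$.

Let $f$ be the indicator of the complement of $\cS$. The survival probability $\ip{f}{\mathcal{K}^Nf}$ is nonincreasing in $N$. By the binomial theorem, it is at most $\ip{f}{((I+\mathcal{K})/2)^Nf}\le e^{-\lambda N/4}$.
\end{proof}

While the chain is in $\cS$, new measurements replace the small singular directions of $H_t$. For a constant $C_1$ chosen below, call $s$ a \emph{refresh time} if $F_s\in\cS$ and
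\begin{equation}\label{eq:refresh}
\norm{Q_sv}\le C_1(\norm{P_sv}+\norm{P_{s+\ell}v})\quad\text{for all }v\in\R^n.
\end{equation}

\begin{lemma}\label{lem:refresh}
There is an integer $N$ with $\ell\le N\le\Lambda^C$ such that any given $N$ consecutive times include a refresh time with probability at least $1-\eps^2$.
\end{lemma}

\begin{proof}
Suppose that $F_s\in\cS$. Since $r>\ell$, some strong unit vector is orthogonal to any given $\ell$-frame, so $\PP(b_t\le\delta\mid\cF_{t-1})\le C\delta$. Thus, with conditional probability at least $1/2$, both of the following hold:
\begin{itemize}
\item the next $\ell$ steps have $b_t\ge c$ and $\norm{g_t},\norm{w_t}\le C$;
\item $P_s[w_{s+1},\dots,w_{s+\ell}]$ has smallest singular value at least $c$.
\end{itemize}
In \eqref{eq:block} we then have $\norm{M},\norm{E}\le C$, and $P_sE$ has smallest singular value at least $c$. Since $P_sH_s=0$ and $\norm{Q_sH_s}\le2\eps$, every $z\in\R^\ell$ satisfies
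\[
\norm{Q_sH_{s+\ell}z}\le C\eps\norm{z}\le C\norm{P_sH_{s+\ell}z}.
\]
Writing the weak part of $v$ as $H_{s+\ell}z+P_{s+\ell}v$ proves \eqref{eq:refresh}.

Now take $\lceil\Lambda^2\rceil$ blocks of length $C\Lambda^{\ell+3}$, separated by gaps of length $\ell$. By Lemma~\ref{lem:rec}, each block misses $\cS$ with probability at most $\eps^4$. The first visit in a block is a refresh time with conditional probability at least $1/2$. The probability of having no refresh time is therefore at most $\lceil\Lambda^2\rceil\eps^4+2^{-\Lambda^2}\le\eps^2$.
\end{proof}

\subsection{Lower Bounds on the Rate}

Start from a uniform unit error. By \eqref{eq:gamma} and \eqref{eq:generic}, it suffices to bound the expected decrease of the logarithm of the error over each window of a fixed length. Relabel time so that the window starts at $0$, and let $v$ be the normalized error at that time. It is $\cF_0$-measurable and orthogonal to the columns of $F_0$. Hence
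\begin{equation}\label{eq:basic}
\E[\ip{v}{d_1}^2\mid\cF_0]=\E[\ip{v}{\varphi_1}^2/b_1^2\mid\cF_0]\ge v^\top Wv .
\end{equation}
It follows that $\gamma\ge\sigma_{\min}(W)/2$. The matrix $W$ is block diagonal, with strong block at least $cI$ and weak block at least $c\eps^2I$. If $r=1$, the event $|g_1|\le\eps$ shows that the weak block is at least $c\eps I$. This proves the lower bounds for $r\ge2\ell+2$ and for $r=1$.

In the remaining cases, Lemma~\ref{lem:refresh} applies. Use a window of length $5N$, and let $A$ be the event that
\begin{itemize}
\item there are refresh times $s\in[0,N)$ and $s'\in[2N,3N)$;
\item the $(q+1)$th singular value of $H_{5N}$ exceeds $1/2$.
\end{itemize}
Lemmas~\ref{lem:cells} and~\ref{lem:refresh} give
\begin{equation}\label{eq:pa}
\PP(A)\ge c\mu_{q+1}(0)-2\eps^2\ge\begin{cases}c/\Lambda,&r\text{ even},\\ c\eps,&r\text{ odd}.\end{cases}
\end{equation}

Suppose that $A$ occurs. Since $Q_{s'}$ removes only $q$ weak dimensions, $\norm{Q_{s'}H_{5N}}\ge1/2$. By \eqref{eq:refresh}, there are $t\in(5N-\ell,5N]$ and $k\in\{s',s'+\ell\}$ with $\norm{P_kd_t}\ge c$.

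Write $v=v'+v''$, with $v'$ strong and $v''$ weak. As $F_s\in\cS$, the $q$ leading singular values of $H_s$ are at least $c$. Therefore
\[
c\norm{v''-Q_sv}\le\norm{H_s^\top v''}\le\norm{F_s^\top v}+\norm{v'}.
\]
Applying \eqref{eq:refresh} to $v$ now gives
\[
1\le C\big(\norm{v'}^2+\norm{F_s^\top v}^2+\norm{P_sv}^2+\norm{P_{s+\ell}v}^2\big).
\]
Let $X=\sum_{t=1}^{5N}\ip{v}{d_t}^2$, so that $\norm{F_s^\top v}^2\le X$. We have shown that
\[
\mathbf{1}_A\le C\Big(\norm{v'}^2+X+\!\!\sum_{0\le i\le k<t\le5N}\!\!\norm{P_iv}^2\norm{P_kd_t}^2\Big).
\]
Take expectations, using \eqref{eq:basic} for the first term and \eqref{eq:rot} for the last. This gives $\PP(A)\le CN^2\E X$.

Finally, let $v_0=v$ and $v_t=v_{t-1}-\xi_td_t$, with $\xi_t=\ip{v_{t-1}}{d_t}$. Then $|\ip{v}{d_t}|\le\sum_{i\le t}|\xi_i|$, and so
\[
X\le25N^2\sum_{t=1}^{5N}\xi_t^2=25N^2(1-\norm{v_{5N}}^2).
\]
It follows that
\[
\E[-\log\norm{v_{5N}}]\ge\tfrac12\E[1-\norm{v_{5N}}^2]\ge c\,\PP(A)/N^4 .
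\]
Hence $\gamma\ge c\,\PP(A)/N^5$. Since $N\le\Lambda^C$, \eqref{eq:pa} completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion and Future Directions}

We have determined, up to logarithmic factors, how much locally optimal momentum accelerates online signal recovery from spiked Gaussian measurements with $r>\ell$. On these sources, adapting the momentum as suggested in \cite{jyn} can bring an exponential gain. The gain extends to twice as many coherent directions as the method stores, and it falls to a square root when their number is odd.

Several questions remain. Our results are asymptotic in $\eps$, and we have not tracked the dependence on $n$ or optimized the logarithms. We expect, but have not proved, that the rate in the even case is of order $\Lambda^{-2}$. For $2\le r\le\ell$ we have proved only the upper bounds of Theorem~\ref{thm:main}. Theorem~\ref{thm:law} holds for every covariance, so it may lead to rates for spectra with many scales. Sources that are not elliptical, including the uniform entries used in the experiments of \cite{jyn}, would need a substitute for that formula. It would also be useful to know whether a restart rule can remove the obstruction at odd $r$, and how the amplification in \eqref{eq:h} affects noisy measurements.

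\end{document}
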